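# A Short Proof of Spectral Equivalence for the Block Parareal Preconditioner in Parabolic Optimal Control

Claude

*Autonomous unpublished manuscript*

**Summary.** We give an elementary proof of the theorem of Schaerer, Mathew and Sarkis that compares a Schur complement block from parabolic optimal control with its parareal approximation. The setting is that of their proof: a self-adjoint negative definite spatial operator, backward Euler on both time grids, a zero starting guess, and no terminal weight. Their constants are recovered without the superlinear convergence estimate for parareal, whose place is taken by one triangle inequality. The same argument gives bounds that depend on the two time grids only through the ratio of their steps. It also extends to a terminal weight, on which the constants must then depend.

## 1 Introduction

In this note, we revisit the block diagonal preconditioner proposed by Schaerer, Mathew and Sarkis [5] for all-at-once discretizations of parabolic control problems. Its first block involves the inverse of the evolution matrix $E$, which is replaced by $n$ sweeps $E_n^{-1}$ of the parareal algorithm [3]. The main theorem of [5] bounds $E_n^{-T}KE_n^{-1}$ above and below by multiples of $E^{-T}KE^{-1}$, where $K$ is the space-time mass matrix. The proof writes the parareal error in terms of powers of a triangular Toeplitz matrix. It imports the maximum norm estimate of Gander and Vandewalle for these powers, see [2], which brings in a superlinear factor $\rho_n$, and then passes from the maximum norm to $L^2$. The journal paper [4] continues this line of analysis; the constants we refer to are those of [5].

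We show that the superlinear estimate is not needed. The quantity to be controlled is the *square* of the error, while the theorem allows the *first* power of $\rho_n$. A crude contraction by $1/e$ per sweep is therefore enough, and this follows from the triangle inequality in the Euclidean norm. The factor $\rho_n$ enters only at the end, through one term of its definition evaluated at one point. No Toeplitz norms, maximum norms or numerical maximization occur, and no result on parareal is quoted.

The contraction itself is known. Its factor appears in [2] for the maximum norm, and in Dobrev, Kolev, Petersson and Schroder [1] for the Euclidean norm. Southworth [6] proved that it is asymptotically tight, and [7] treats the error at all fine time points. The final use of Young's inequality is taken from [5]. Our contribution is the observation that a linear rate already implies the theorem, together with the short self-contained proof that results. In § 2, we fix the discrete problem and the assumptions. In § 3, we prove the theorem and a sharper form of it. In § 4, we compare the bounds with the experiments reported in [5].

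## 2 The discrete control problem

The state equation is $\dot y=Ay+Bu$ on $[0,t_f]$, with $y(t)\in\mathbb R^{\hat m}$. Let $M_h$ be the spatial mass matrix. We assume that $M_hA$ is symmetric negative definite, so that $A$ has negative eigenvalues and an $M_h$-orthonormal basis of eigenvectors. The proof in [5] relies on such a basis when it expands $L^2(\Omega)$ norms in eigenmodes.

Let $\tau=t_f/\hat l$ and $t_l=l\tau$. The backward Euler scheme gives a constraint $E\mathbf y+N\mathbf u=\mathbf f$, in which $E$ acts on $\mathbf z=(z_1,\dots,z_{\hat l})$ by

$$
(E\mathbf z)_l=z_{l-1}-(I-\tau A)z_l,\qquad z_0:=0. \tag{1}
$$

We write $z(t)$ for the piecewise linear interpolant of $z_0,\dots,z_{\hat l}$. For weights $q>0$ and $s\ge0$, the tracking matrix $K$ is defined by

$$
\|\mathbf z\|_K^2:=(\mathbf z,K\mathbf z)=q\int_0^{t_f}z(t)^TM_h\,z(t)\,dt+s\,z_{\hat l}^TM_h\,z_{\hat l}. \tag{2}
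$$

The proof and the experiments in [5] take $s=0$; see Remark 1 below.

With $G$ denoting the control cost matrix, the optimality conditions reduce to a symmetric indefinite system with matrix

$$
\begin{bmatrix}EK^{-1}E^T&N\\ N^T&-G\end{bmatrix}.
$$

This is solved in [5] by MINRES, with $\operatorname{diag}(E_n^{-T}KE_n^{-1},G^{-1})$ as the inverse of the preconditioner. Only (1) and (2) are used below.

## 3 Parareal approximation of $E^{-T}KE^{-1}$

We first define $E_n^{-1}$, then estimate its error in the norm (2), and finally deduce the theorem.

Let $\hat l=\hat k\nu$ with $\hat k$ and $\nu$ positive integers, and set $\Delta T=\nu\tau$ and $T_k=k\Delta T$. The coarse propagator is $\mathcal G=(I-\Delta T A)^{-1}$. For $T_k\le t_l\le T_{k+1}$, let $\mathcal F_k(t_l,Z)$ be the value reached at $t_l$ by stepping through the rows of $E\mathbf z=\mathbf v$ from the value $Z$ at $T_k$. Starting from $Z_k^0=0$, and keeping $Z_0^n=0$, the parareal sweeps are

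$$
Z_{k+1}^{n+1}=\mathcal GZ_k^{n+1}+\mathcal F_k(T_{k+1},Z_k^n)-\mathcal GZ_k^n,\qquad 0\le k<\hat k. \tag{3}
$$

The vector $\mathbf z^n=E_n^{-1}\mathbf v$ has entries $z_l^n=\mathcal F_k(t_l,Z_k^n)$. At the coarse nodes one may use either $Z_k^n$ throughout or $\mathcal F_{k-1}(T_k,Z_{k-1}^n)$ throughout. With both conventions, each $Z_k^n$ determines at most $\nu$ entries of $\mathbf z^n$.

**Lemma 1.** *Under the assumptions of § 2, let $n\ge1$, $\mathbf z=E^{-1}\mathbf v$ and $\mathbf z^n=E_n^{-1}\mathbf v$. Then*

$$
\|\mathbf z^n-\mathbf z\|_K\le\eta_n\|\mathbf z\|_K,\qquad\text{where}\quad \eta_n^2:=2e^{-2n}\,\frac{\Delta T+s/q}{\tau}. \tag{4}
$$

*Moreover, $\mathbf z^n=\mathbf z$ if $n\ge\hat k$.*

*Proof.* In an $M_h$-orthonormal eigenbasis of $A$, equations (1) and (3) decouple, and (2) is a sum over the modes. We may thus take $A=\lambda<0$ and $M_h=1$. Put $x=-\lambda\Delta T$. Over one coarse interval, the coarse and fine schemes multiply the initial value by

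$$
\beta=(1+x)^{-1}\qquad\text{and}\qquad\varphi=(1+x/\nu)^{-\nu},
$$

respectively. Since $1+x\le(1+x/\nu)^\nu\le e^x$ and $te^{-t}\le1/e$, we have

$$
0\le\frac{\beta-\varphi}{1-\beta}\le\frac{1-(1+x)e^{-x}}{x}=\frac1x\int_0^xte^{-t}\,dt\le\frac1e. \tag{5}
$$

Let $d^n\in\mathbb R^{\hat k}$ have entries $d_k^n=Z_k^n-z(T_k)$, and set $d_0^n=0$. Let $S$ be the shift $Sd=(0,d_1,\dots,d_{\hat k-1})$. Subtracting $z(T_{k+1})=\mathcal F_k(T_{k+1},z(T_k))$ from (3) gives

$$
d^{n+1}=\beta Sd^{n+1}-(\beta-\varphi)Sd^n. \tag{6}
$$

By induction, the first $n$ entries of $d^n$ vanish, so $\mathbf z^n=\mathbf z$ for $n\ge\hat k$. If $\nu=1$, then $\beta=\varphi$ and one sweep is exact, so assume $\nu\ge2$. The shift does not increase the Euclidean norm $|\cdot|$. The triangle inequality in (6) therefore yields $(1-\beta)|d^{n+1}|\le(\beta-\varphi)|Sd^n|$, and by (5),

$$
|d^n|^2\le e^{-2n}|Sd^0|^2=e^{-2n}\sum_{k=1}^{\hat k-1}z(T_k)^2. \tag{7}
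$$

To compare the two sides of (7) with integrals, note that a linear function with end values $a,b$ on a cell of length $\tau$ has squared $L^2$ norm $\frac\tau3(a^2+ab+b^2)$, and that

$$
\tfrac\tau4\max(a^2,b^2)\le\tfrac\tau3(a^2+ab+b^2)\le\tfrac\tau2(a^2+b^2). \tag{8}
$$

Each interior node $T_k$ touches two fine cells, and no cell touches two coarse nodes. The left inequality in (8) thus shows that the sum in (7) is at most $\frac{2}{q\tau}\|\mathbf z\|_K^2$.

Each entry of $\mathbf w=\mathbf z^n-\mathbf z$ equals $(1-\tau\lambda)^{-j}d_k^n$ for some $k$ and some $j\ge0$, and each $k$ occurs at most $\nu$ times. The right inequality in (8) then gives

$$
\|\mathbf w\|_K^2\le q\tau\sum_{l=1}^{\hat l}w_l^2+s\,w_{\hat l}^2\le(q\Delta T+s)\,|d^n|^2\le(q\Delta T+s)\,\frac{2e^{-2n}}{q\tau}\,\|\mathbf z\|_K^2 .\qquad\square
$$

The constants of [5] are expressed through

$$
\rho_n:=\max_{0<\beta<1}\ \bigl|e^{1-1/\beta}-\beta\bigr|^n\,\frac1{n!}\left|\frac{d^{n-1}}{d\beta^{n-1}}\left(\frac{1-\beta^{\hat k-1}}{1-\beta}\right)\right|. \tag{9}
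$$

The first factor is printed there without the modulus, which is needed for odd $n$. We can now prove Theorem 1 of [5].

**Theorem 1.** *Under the assumptions of § 2 with $s=0$, let $n\ge1$ and $0<\epsilon<1/2$. Then, for every $\mathbf v$,*

$$
\gamma_{\min}\,(\mathbf v,E^{-T}KE^{-1}\mathbf v)\le(\mathbf v,E_n^{-T}KE_n^{-1}\mathbf v)\le\gamma_{\max}\,(\mathbf v,E^{-T}KE^{-1}\mathbf v), \tag{10}
$$

*where*

$$
\gamma_{\max}=\frac{1+\frac{t_f\rho_n}{4\tau\epsilon}+2\epsilon}{1-2\epsilon},\qquad\gamma_{\min}=\frac{1-\frac{t_f\rho_n}{4\tau\epsilon}-2\epsilon}{1+2\epsilon}.
$$

*Proof.* Put $a=\|\mathbf z^n\|_K$, $b=\|\mathbf z\|_K$ and $\kappa=t_f\rho_n/\tau=\nu\hat k\rho_n$. The two quadratic forms in (10) are $a^2$ and $b^2$. We claim that $(a-b)^2\le\kappa b^2$.

For $n\ge\hat k$ we have $a=b$. For $n<\hat k$, the polynomial $1+\beta+\dots+\beta^{\hat k-2}$ in (9) contains the term $\beta^{n-1}$, so its derivative of order $n-1$ is at least $(n-1)!$. Taking $\beta=1/4$, where $\beta-e^{1-1/\beta}=\frac14-e^{-3}>\frac15$, we get $\rho_n\ge5^{-n}/n$. Hence

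$$
\hat k\rho_n\ge\Bigl(1+\frac1n\Bigr)5^{-n}\ge2e^{-2n}.
$$

The last step holds because $2(5/e^2)^n$ is less than $2$ for $n=1$ and less than $1$ for $n\ge2$. Thus $\eta_n^2=2\nu e^{-2n}\le\kappa$, and the claim follows from (4).

Young's inequality now gives

$$
|a^2-b^2|\le\frac{(a-b)^2}{4\epsilon}+\epsilon(a+b)^2\le\frac{\kappa}{4\epsilon}\,b^2+2\epsilon\,(a^2+b^2).
$$

The two signs of $a^2-b^2$ yield the two inequalities in (10). $\square$

Applying the triangle inequality directly to (4) gives a sharper statement.

**Corollary 1.** *Under the assumptions of § 2, for all $s\ge0$ and $n\ge1$, the bounds (10) hold with $\gamma_{\min}$ replaced by $\max(0,1-\eta_n)^2$ and $\gamma_{\max}$ replaced by $(1+\eta_n)^2$. For $s=0$, these constants depend only on $n$ and $\Delta T/\tau$.*

*Remark 1.* The statement in [5] does not mention the condition $s=0$, but its proof identifies $\|\cdot\|_K$ with the space-time $L^2$ norm. In fact, no upper constant independent of $s$ exists in general. Take $\hat m=1$, $\hat k=3$, $\nu\ge2$ and $n=1$. Let $\mathbf z$ equal $1$ at $T_1$ and $0$ at all other fine nodes, and put $\mathbf v=E\mathbf z$. By (6),

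$$
d^1=(\beta-\varphi)\,(0,1,\beta),\qquad\text{with }\beta>\varphi>0.
$$

With either convention at the coarse nodes, $z^1(t_f)\ne0=z(t_f)$. Hence $\|\mathbf z^1\|_K/\|\mathbf z\|_K\to\infty$ as $s\to\infty$. Corollary 1 supplies valid constants for $s>0$.

*Remark 2.* Superlinear convergence, though not needed above, can also be read off from (6). That equation gives $d^n=(\varphi-\beta)^nS^n(I-\beta S)^{-n}d^0$. Expanding the inverse as in [2], and using $S^{\hat k}=0$ and $0\le\beta-\varphi\le\beta-e^{1-1/\beta}$, we find

$$
|d^n|\le(\beta-\varphi)^n\sum_{i=0}^{\hat k-1-n}\binom{n-1+i}{i}\beta^i\,|Sd^0|\le n\rho_n\,|Sd^0|.
$$

So $e^{-n}$ may be replaced by $n\rho_n$ in Lemma 1 and Corollary 1.

## 4 Comparison with numerical experiments

We report no new computations, and only evaluate the bounds for the heat equation tests of [5], in which $s=0$.

Table 1 of [5] keeps $\Delta T$ fixed and repeatedly halves $\tau$. For $n\ge2$, the measured value of $\gamma_{\max}-1$ grows by a factor close to $\sqrt2$ at each step. This is consistent with $\eta_n$ being proportional to $\sqrt{\Delta T/\tau}$.

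Table 2 of [5] keeps $\Delta T/\tau=16$ while $\hat l$ grows from $64$ to $512$, and the iteration counts change little. For $n=2$, Theorem 1 gives no positive lower bound in these tests: $\gamma_{\min}>0$ requires $\kappa<1/2$, whereas $\kappa\ge\hat l/50>1$. Corollary 1 gives the following constants, rounded outwards, for every $h$ and $\hat l$.

**Table 1.** Constants in (10) given by Corollary 1 for $\Delta T/\tau=16$ and $s=0$.

| | $n=2$ | $n=4$ | $n=7$ |
|---|---|---|---|
| lower | 0.054 | 0.80 | 0.989 |
| upper | 3.12 | 1.22 | 1.011 |
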